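# The Critical Temperature of SGD in Deep Networks with Entire Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sclocchi, Geiger and Wyart observed that the noise of stochastic gradient descent (SGD) drives a network out of the lazy regime at a temperature $T_c$ that decays as a power of the training set size $P$. We prove such a law for fully connected networks of any fixed depth and polynomial width, with all layers trained by multi-pass SGD on the hinge loss.

The activation is entire of order less than two, has bounded first and second derivatives, and increases on average. This includes the sine and band-limited smoothings of ReLU, but not ReLU itself. Inputs lie on a sphere in fixed dimension $d$, and labels are the sign of a polynomial with a regular zero set. The density of data scales as the $\chi$-th power of the distance to this decision boundary.

Put $\gamma=1/(1+\chi)$. Take batches smaller than $P^{\gamma-\varepsilon}$ and a temperature $T$ above the hinge margin, which is polynomially small. Up to factors $P^{O(\varepsilon)}$, we show that: *(i)* if $T\le P^{-\gamma-\varepsilon}$, the loss reaches zero in time $TP^{1+2\gamma}$ and the relative change of every layer is $TP^\gamma$; *(ii)* if $T\ge P^{-\gamma}$, the relative change of every layer reaches order one by the time training can end. The upper bounds hold for all $d\ge3$, and the lower bounds for $d\ge d_0(\varepsilon,\chi)$. Thus $T_c=P^{-\gamma+o(1)}$ when $P\to\infty$ and then $d\to\infty$. The proof does not linearize the network. It bounds the 2-variation of the SGD path, which makes the nonlinear errors cancel.

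## 1 Introduction

A network with a large initialization scale $\alpha$, trained by gradient flow, fits its data while its weights barely move (Jacot et al., 2018; Chizat et al., 2019). With SGD, the outcome also depends on the temperature $T=\eta/B$, where $\eta$ is the learning rate and $B$ the batch size.

*Observed scaling laws:* Sclocchi, Geiger and Wyart (2023) trained deep networks until the hinge loss vanished. For the weight change, the training time and the temperature at which laziness is lost, they measured

$$\Delta w\sim T^\delta P^\gamma,\qquad t^*\sim TP^b,\qquad T_c\sim P^{-a}.\tag{1}$$

They proposed that $T_c$ is set by the condition $\Delta w\sim1$, so that $a=\gamma/\delta$. They also proposed that the exponents reflect the density of data near the decision boundary. In their explanation, noise keeps the predictor fluctuating on that boundary, and the nearest points can be fitted only once the predictor has become steep.

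*Theories for these laws:* The quantitative support for this picture comes from the linear perceptron. An extreme-value argument gives $\gamma=1/(1+\chi)$, and an online approximation gives $b=1+2\gamma$ (Sclocchi and Wyart, 2024). Both arguments are heuristic. Moreover, a linear model cannot leave the lazy regime, so it has no $T_c$ in this sense.

Linearizing a network does not close the gap. The outputs on the hardest points must be controlled to accuracy $T$, whereas the usual bound on the linearization error is $\Delta w^2\sim T^2P^{2\gamma}$. This bound is useful only for $T\ll P^{-2\gamma}$, far below the proposed $T_c$.

### 1.1 This work

We analyze the nonlinear, finite-width, multi-pass dynamics up to its last step. The assumptions are given in Section 2.1. The main ones are an entire activation of order less than two, polynomial width, and a regular polynomial decision boundary on a sphere. All exponents hold up to an arbitrary $\varepsilon>0$, and the lower bounds require the input dimension to exceed a constant depending on $\varepsilon$ and $\chi$. Our results are:

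- **(i)** The three laws (1) hold in the noise-dominated regime, with
$$\delta=1,\qquad a=\gamma=\frac1{1+\chi},\qquad b=1+\frac2{1+\chi}.$$
Within our class, these values do not depend on the depth, the width, the activation or the shape of the boundary.
- **(ii)** The law for $\Delta w$ holds for each layer separately. Above $T_c$, noise moves the hidden layers even when the margin is far too small to require it.
- **(iii)** One scale, $(\alpha^{-1}+T)P^\gamma+\eta$, describes the weight change throughout the lazy region. This establishes for our networks the critical batch size $P^\gamma$ predicted by Sclocchi and Wyart (2024).
- **(iv)** In the tangent-kernel parametrization, the critical width for lazy training is $P^{2\gamma}$ at every depth.

The proof has three parts. We first show that the network is, to superpolynomial accuracy, a perceptron whose metric depends on the weights. We then prove a convergence theorem for such perceptrons that needs only a small variation of the metric, even if that variation is much larger than the margin. Finally, we show that the noise on the boundary cannot cancel by chance and end training early.

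### 1.2 Related works

Apart from the two papers above, the closest results are convergence theorems for networks whose tangent features separate the data (Ji and Telgarsky, 2020; Chen et al., 2021; Taheri et al., 2024). For smooth networks with $L$ hidden layers, the last of these requires a width of order the inverse margin to the power $6L+4$. It treats gradient descent on the logistic loss, for more general data and activations than ours. In our setting the power becomes 2 and is matched by a lower bound on the motion of the weights. Appendix A discusses further work and the sources of our tools.

## 2 Asymptotic analysis

### 2.1 General setting and notation

**Data.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with $d\ge3$. The label is $y(x)=\operatorname{sign}f^*(x)$ for a polynomial $f^*$. We assume that the boundary $\Gamma=\{x\in\mathbb S:f^*(x)=0\}$ is nonempty, and that the gradient of $f^*$ along $\mathbb S$ does not vanish on it. Write $\operatorname{dist}(x)$ for the geodesic distance to $\Gamma$, which is then comparable to $|f^*(x)|$.

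The inputs $x_1,\dots,x_P$ are independent. Their common density lies between two positive multiples of $\operatorname{dist}(x)^\chi$, where $\chi\ge0$. We set $y_\mu=y(x_\mu)$ and $\gamma=1/(1+\chi)$.

**Activation.** We assume:

- **(A1)** $\sigma$ extends to an entire function with $|\sigma(z)|\le C\exp(C|z|^q)$ for some $1\le q<2$.
- **(A2)** $\sigma$ is not affine, and $\sigma'$ and $\sigma''$ are bounded on $\mathbb R$.
- **(A3)** $\mathbb E\,\sigma'(sZ)>0$ for every $s\ge0$, where $Z$ is standard Gaussian.

Examples are $\sin z$ and $z+\sin^2z$. Another is the convolution of ReLU with the probability density proportional to $(\sin(\lambda z)/z)^4$, which is uniformly within $O(1/\lambda)$ of ReLU.

**Network.** There are $L\ge1$ hidden layers of width $h$. With $\bar x=(x,1)/\sqrt2$, define

$$z^1=W^1\bar x,\qquad z^l=h^{-1/2}W^l\sigma(z^{l-1})\quad(2\le l\le L),\qquad f(w,x)=h^{-1}\omega\cdot\sigma(z^L).$$

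We also write $W^{L+1}=\omega^\top$. All weights in the initialization $w_0$ are independent standard Gaussians. The predictor is $F(w,x)=f(w,x)-f(w_0,x)$.

Let $\|w\|^2$ be $h^{-1}$ times the sum of the squared weights. The gradient $\nabla F$ is taken for this norm, so it is $h$ times the Euclidean gradient. This is the feature-learning scaling of Geiger et al. (2020) and Yang and Hu (2021). Euclidean norms are denoted by $|\cdot|$.

**Training.** We use the hinge loss with margin $\kappa=1/\alpha$. Each batch $\mathbb B_j$ consists of $B$ independent uniform draws from the training set, and

$$w_{j+1}=w_j+T\sum_{\mu\in\mathbb B_j}\mathbf 1\{y_\mu F(w_j,x_\mu)<\kappa\}\,y_\mu\nabla F(w_j,x_\mu),\qquad T=\eta/B.\tag{2}$$

A point is *unfitted* if $y_\mu F<\kappa$. Training stops when no point is unfitted. The training time $t^*$ is $\eta$ times the number of steps.

**Weight changes.** For a displacement $v=w-w_0$, put

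$$\Delta w=\|v\|,\qquad \Delta_l(v)=h^{-1/2}\|W^l-W_0^l\|_{\rm op}\le\Delta w\qquad(1\le l\le L+1).$$

Since $\|W_0^l\|_{\rm op}$ is of order $\sqrt h$, the quantity $\Delta_l$ measures the relative change of layer $l$ in operator norm.

### 2.2 Weight changes in the $(\alpha,T)$ phase diagram

**Theorem 1.** *Fix a data distribution, an activation and a depth as in Section 2.1. Fix $A\ge1$ and $0<\varepsilon\le1/A$. Let the remaining parameters depend on $P$, subject to*

$$P^{1/A}\le h\le P^A,\qquad P^{-A}\le T\le P^A,\qquad P^{-A}\le\kappa\le P^{-\varepsilon},\qquad1\le B\le P.$$

*Set*

$$\rho=(\kappa+T)P^\gamma+\eta,\qquad d_0=C_0(\gamma\varepsilon)^{-2},$$

*where $C_0$ is an absolute constant. The following statements hold with probability tending to one as $P\to\infty$.*

*(a) Suppose $\rho\le P^{-\varepsilon}$. Then training stops, and $\Delta w\le\rho P^\varepsilon$ at every step. Moreover $t^*\le\rho P^{1+\gamma+\varepsilon}$, and the final test error is at most $P^{-1+\varepsilon}$.*

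*(b) Suppose $\rho\le P^{-\varepsilon}$ and $d\ge d_0$. Then at the end of training $\Delta_l\ge\rho P^{-\varepsilon}$ for every layer $l$. If also $B\le P^{\gamma-\varepsilon}$, then $t^*\ge\rho P^{1+\gamma-\varepsilon}$.*

*(c) Suppose $d\ge d_0$, with no condition on $\rho$. Then at some step, no later than the end of training, $\Delta_l\ge\min(\rho,1)P^{-\varepsilon}$ for every layer $l$.*

### 2.3 Role of the size of the training set $P$

*Changes of weights and convergence time:* Table 1 lists three special cases of parts (a) and (b).

**Table 1.** Scaling laws for $\rho\le P^{-\varepsilon}$ and $d\ge d_0$, up to factors $O(P^\varepsilon)$.

| Dominant effect | Conditions | Change of each layer | $t^*$ |
|---|---|---|---|
| Margin | $T\le\kappa$, $B\le P^{\gamma-\varepsilon}$ | $\kappa P^\gamma$ | $\kappa P^{1+2\gamma}$ |
| Noise | $T\ge\kappa$, $B\le P^{\gamma-\varepsilon}$ | $TP^\gamma$ | $TP^{1+2\gamma}$ |
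| First step | $T\ge\kappa$, $B\ge P^\gamma$ | $\eta$ | upper bound only |

*Characteristic temperature:* Let $\kappa$ be polynomially smaller than $P^{-\gamma}$, and let $B\le P^\gamma$. If $T$ is also polynomially smaller than $P^{-\gamma}$, the weight change is polynomially small throughout training. If $T\ge P^{-\gamma}$ and $d\ge d_0$, every layer changes by at least $P^{-\varepsilon}$. This is the sense in which $T_c=P^{-\gamma+o(1)}$, with $P\to\infty$ followed by $d\to\infty$.

*Characteristic width:* The tangent-kernel parametrization uses the output $\sqrt hF$, margin one and Euclidean gradients. With a fixed learning rate and batch size, it is the case of (2) in which $\kappa$ and $T$ are of order $h^{-1/2}$. Then $\rho$ is of order $P^\gamma/\sqrt h$. In the same sense as above, laziness is lost at $h=P^{2\gamma+o(1)}$.

## 3 Derivation of the scaling laws

Put $\bar\kappa=\kappa+T$ and $\varepsilon_1=\gamma\varepsilon/20$. Constants $c,C$ do not depend on $P$. We abbreviate "with probability tending to one" by w.h.p.

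Let $\Lambda=P^\nu$ for a small fixed $\nu>0$. We write $U\lesssim U'$ if $U\le\Lambda^CU'$ for large $P$, with $C$ independent of $\nu$. This notation absorbs constants and logarithms. It is used finitely many times, so we can choose $\nu$ such that every hidden factor is at most $P^{\varepsilon_1/10}$.

A quantity is *negligible* if it is uniformly smaller than every power of $1/P$.

### 3.1 Neural networks

The first step replaces the network by a model with fixed features and a moving metric. Its error is negligible even when the weights move by almost order one.

**Proposition 2.** *For every $\nu>0$, w.h.p. the following objects exist and are independent of the training set and the batches:*

- *a map $e:\mathbb S\to\mathbb R^n$, bounded by $C$ and $C$-Lipschitz, where $n\le(\log P)^C$;*
- *a norm $\|\cdot\|_*\ge\|\cdot\|$ on displacements;*
- *a smooth map $v\mapsto\theta(v)\in\mathbb R^n$ with $\theta(0)=0$;*
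- *a unit vector $u\in\mathbb R^n$.*

*Let $X(v)$ be the adjoint of $D\theta(v)$ for the Hilbert norm $\|\cdot\|$. Put $\Theta(v)=D\theta(v)X(v)$ and $\mathcal U=\{\|v\|_*\le1/\Lambda\}$. Then:*

**(R1)** *On $\mathcal U\times\mathbb S$, both $|F(w_0+v,x)-\theta(v)\cdot e(x)|$ and $\|\nabla F(w_0+v,x)-X(v)e(x)\|_*$ are negligible.*

**(R2)** *On $\mathcal U$, the maps $D\theta$, $D^2\theta$, $X$ and $DX$ have norm at most $\Lambda$, when displacements are measured in $\|\cdot\|_*$. Also $\Theta(0)\succeq I$.*

**(R3)** *For all $x$, we have $y(x)\,u\cdot e(x)\ge\operatorname{dist}(x)/\Lambda$.*

**(R4)** *For all layers $l$ and all $s\in\mathbb R^n$, we have $\Delta_l(X(0)s)\ge|u\cdot s|/\Lambda$.*

**(R5)** *For all $x,x'$, we have $|e(x)\cdot\Theta(0)e(x')-\mathcal K(x\cdot x')|\le\Lambda h^{-1/2}$. Here $\mathcal K\in C^\infty[-1,1]$ is deterministic, does not depend on $P$, and satisfies $\mathcal K'\ge c>0$.*

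The proof is in Appendix B. We condition on this event from now on.

### 3.2 Perceptron model with a moving metric

**Corrections and signal.** A *correction* is a draw of a point that is unfitted at the current step. Let $\mathcal C_j$ be the multiset of corrections in batch $j$, and define

$$s_j=T\sum_{\mu\in\mathcal C_j}y_\mu e(x_\mu),\qquad S_j=\sum_{i<j}s_i,\qquad M_j=\sum_{i<j}|\mathcal C_i|,\qquad\Phi_j=T\sum_{i<j}\sum_{\mu\in\mathcal C_i}\operatorname{dist}(x_\mu).$$

The *signal* $\Phi_j$ is nondecreasing. It plays the role of the informative weight of the perceptron.

Write $v_j=w_j-w_0$, $\theta_j=\theta(v_j)$ and $\Theta_j=\Theta(v_j)$. Inside $\mathcal U$, up to negligible errors,

$$v_{j+1}=v_j+X(v_j)s_j,\qquad|\theta_{j+1}-\theta_j-\Theta_js_j|\lesssim|s_j|^2.\tag{3}$$

We consider only polynomially many steps, so the accumulated errors remain negligible. All scales with which we compare them are bounded below by a power of $1/P$. We therefore omit them from the formulas.

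**Statistics of the data.** Appendix D shows that the following hold w.h.p.

- **(D1)** Every training point has $\operatorname{dist}(x_\mu)\ge P^{-\gamma}/\log P$.
- **(D2)** For all $r>0$, at most $C(Pr^{1+\chi}+\log P)$ training points have $\operatorname{dist}\le r$.
- **(D3)** For all $\vartheta\in\mathbb R^n$, if the set $\{x:y(x)\vartheta\cdot e(x)<\kappa/2\}$ has probability $p$, then it contains at least $Pp/2-Cn\log P$ training points.
- **(D4)** For all $r>0$ and $j\le P^{A+4}$, at most $C(Br+\log P)$ draws in batch $j$ have $\operatorname{dist}\le r$.

We also use a martingale inequality, proved there.

- **(M)** Let $Z_i\in[0,b]$ be adapted, with conditional means $\bar Z_i$ given the past. With probability at least $1-2/P$, for all $m$, each of $\sum_{i\le m}Z_i$ and $\sum_{i\le m}\bar Z_i$ is at most twice the other plus $2b\log P$.

For $N\le P^{A+4}$ these facts give

$$\Phi_N\le\Lambda\,u\cdot S_N,\qquad TM_N\lesssim P^\gamma\Phi_N,\qquad\sum_{j<N}|s_j|^2\lesssim T^2M_N+\eta\Phi_N.\tag{4}$$

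The first bound is (R3), and the second is (D1). For the third, suppose a batch has $m\ge4C\log P$ corrections. By (D4), at least half of them have $\operatorname{dist}>m/(4CB)$. Hence every batch satisfies $m^2\lesssim m+B\sum_{\mathcal C_j}\operatorname{dist}(x_\mu)$, and $|s_j|\le CTm$.

**The path is diffusive.** The 2-variation of a sequence $Y$ in a normed space is

$$[Y]_{i,i'}=\sup_{i=j_0<\dots<j_m=i'}\Big(\sum_k\|Y_{j_{k+1}}-Y_{j_k}\|^2\Big)^{1/2}.$$

It is a seminorm, and its square is superadditive over adjacent intervals. For the sequence $v$ we use the norm $\|\cdot\|_*$.

In the noise-dominated regime, $S$ makes about $P^{2\gamma}$ jumps of size $T$. Its length is therefore much larger than its displacement. The next proposition will show that its 2-variation is comparable to its displacement.

**Proposition 3.** *Let $R$ be deterministic, with $\eta\le R\le P^{-\varepsilon_1}$. Let $N$ be the first step at which training has stopped, or $[S]_{0,N}>R$, or $N\ge P^{A+3}$. Then w.h.p.*

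$$\|v_j\|_*\lesssim R,\qquad\Phi_j\lesssim R,\qquad\Delta_l(v_j)\ge\Lambda^{-2}\Phi_j-\Lambda^CR^2\qquad(j\le N,\ 1\le l\le L+1),\tag{5}$$

$$[S]_{0,N}^2\lesssim T\bar\kappa M_N+\eta R+R^3,\tag{6}$$

$$\eta N\lesssim P^{1+\gamma}R.\tag{7}$$

*In particular, $N<P^{A+3}$.*

*Proof.* **Step 1: the weights follow $S$.** Since $|s_j|\le C\eta$, the definition of $N$ gives $[S]_{0,N}\le CR$.

Suppose that $v_0,\dots,v_{j-1}\in\mathcal U$, where $j\le N$. Apply Young's inequality (Lemma 7) with $Y_k=X(v_k)$. For $i<i'\le j$ it gives

$$\|v_{i'}-v_i-X(v_i)(S_{i'}-S_i)\|_*\lesssim[v]_{i,i'}[S]_{i,i'}.$$

Squaring and summing over partitions of an interval $I\subset[0,j]$ yields $[v]_I\lesssim[S]_I+R[v]_I$. The last term can be absorbed, so

$$[v]_I\lesssim[S]_I,$$

with a hidden factor independent of $j$. Thus $v_j\in\mathcal U$. By induction, these estimates hold up to step $N$.

In particular $\|v_j\|_*\lesssim R$ and $\|v_j-X(0)S_j\|_*\lesssim R^2$. Together with (4) and (R4), this proves (5). By (R2), we also have $\Theta_j\succeq I/2$ and $[\Theta]_I\lesssim[S]_I$.

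**Step 2: an energy inequality on every interval.** By (3) and Lemma 7,

$$|\theta_{k'}-\theta_k-\Theta_k(S_{k'}-S_k)|\lesssim[S]_{k,k'}^2.$$

Fix $I=[i,i']\subset[0,N]$ and put $E_j=\theta_j-\theta_i-\Theta_i(S_j-S_i)$. For $k<k'$ in $I$,

$$|E_{k'}-E_k|\lesssim\|\Theta_k-\Theta_i\|_{\rm op}|S_{k'}-S_k|+[S]_{k,k'}^2\lesssim[S]_I[S]_{k,k'}.$$

Hence $[E]_I\lesssim[S]_I^2$. Since $E_i=0$, Lemma 7 gives $|\sum_{i\le j<i'}E_j\cdot s_j|\lesssim[S]_I^3$.

The matrix $\Theta_i$ is symmetric, so

$$\tfrac12(S_{i'}-S_i)\cdot\Theta_i(S_{i'}-S_i)=\sum_{i\le j<i'}\Big(s_j\cdot(\theta_j-\theta_i-E_j)+\tfrac12s_j\cdot\Theta_is_j\Big).$$

It follows that

$$\tfrac14|S_{i'}-S_i|^2\le\sum_{i\le j<i'}s_j\cdot(\theta_j-\theta_i)+\Lambda^C\Big(\sum_{i\le j<i'}|s_j|^2+[S]_I^3\Big).\tag{8}$$

Write $\Omega$ for the right side of (6). By (4) and (5), the error terms in (8), summed over any family of non-overlapping intervals, are $\lesssim\Omega$. Every correction has $y_\mu\theta_j\cdot e(x_\mu)\le2\kappa$, so also

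$$\sum_{j<N}s_j\cdot\theta_j\le2T\kappa M_N\le2\Omega.\tag{9}$$

**Step 3: the cumulative loss.** Put $\psi(\vartheta,x)=(-y(x)\vartheta\cdot e(x))^+$. Let $\Psi(\vartheta)$ be its average over the training set, which is convex in $\vartheta$.

On a fitted point, $\psi(\theta_j,x_\mu)=0$. On a correction, $\psi(\theta_j,x_\mu)\le2\kappa-y_\mu\theta_j\cdot e(x_\mu)$. Using (8) on $[0,N]$, with $\theta_0=0$, we obtain

$$T\sum_{j<N}\sum_{\mu\in\mathbb B_j}\psi(\theta_j,x_\mu)\le2T\kappa M_N-\sum_{j<N}s_j\cdot\theta_j\lesssim\Omega.$$

The event $\{j<N\}$ is determined before batch $j$ is drawn. By Step 1, each term $T\psi$ has a deterministic bound $\lesssim TR\le\Omega$. Applying (M) to the individual draws gives

$$\eta\sum_{j<N}\Psi(\theta_j)\lesssim\Omega.\tag{10}$$

**Step 4: averaging over the starting time.** Extend $S$ by constants outside $[0,N]$, and put $\theta_i=0$ for $i<0$. Let $\ell$ be a power of two. Sum (8) over the windows $[i,i+\ell]\cap[0,N]$, for $i\in\mathbb Z$, and divide by $\ell$.

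Each step belongs to $\ell$ windows, and the windows split into $\ell$ non-overlapping families. Therefore, by (9),

$$\frac1{4\ell}\sum_i|S_{i+\ell}-S_i|^2\le-\sum_{j<N}s_j\cdot\bar\theta_j+\Lambda^C\Omega,\qquad\bar\theta_j=\frac1\ell\sum_{j-\ell<i\le j}\theta_i.$$

The average $\bar\theta_j$ is known before batch $j$ is drawn. By (M), convexity and (10),

$$-\sum_{j<N}s_j\cdot\bar\theta_j\le T\sum_{j<N}\sum_{\mu\in\mathbb B_j}\psi(\bar\theta_j,x_\mu)\lesssim\eta\sum_{j<N}\Psi(\bar\theta_j)+\Omega\le\eta\sum_{j<N}\Psi(\theta_j)+\Omega\lesssim\Omega.$$

A union bound covers the $O(\log P)$ relevant values of $\ell$. Lemma 8 converts these averaged bounds into (6).

**Step 5: the number of steps.** Before training stops, each draw is a correction with conditional probability at least $1/P$. By (M), $NB/P\le2M_N+2\log P$. Now (4) and (5) give (7). Since $\eta\ge P^{-A}$, we get $N\le P^{A+2}$. ∎

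### 3.3 Fitting the data below the characteristic temperature

*Proof of Theorem 1(a).* Apply Proposition 3 with $R=\rho P^{\varepsilon_1}$. By (4) and (5), $T\bar\kappa M_N\lesssim\bar\kappa P^\gamma R$. Hence

$$[S]_{0,N}^2\lesssim\rho R+R^3\le2R^2P^{-\varepsilon_1}.$$

Thus $[S]_{0,N}<R$, and training must have stopped at step $N$. The bounds on $\Delta w$ and $t^*$ follow from (5) and (7).

The set $\{y\,\theta_N\cdot e<\kappa/2\}$ contains every misclassified input and no training point. By (D3), its probability is at most $Cn\log P/P$. ∎

### 3.4 Noise delays the end of training

In this section we use Proposition 3 with

$$R=\min(\bar\kappa P^\gamma,1)P^{-3\varepsilon_1},\qquad\text{and we put}\qquad r=\bar\kappa P^{-2\varepsilon_1}/R.\tag{11}$$

Then $\kappa\le R$ and $r\ge P^{\varepsilon_1-\gamma}$. In particular $Pr^{1+\chi}\ge P^{\varepsilon_1}$.

**Proposition 4.** *Suppose $d\ge d_0$ and $\eta\le RP^{-\varepsilon_1}$. Then w.h.p. at least $Pr^{1+\chi}$ training points are unfitted at every step $j\le N$.*

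*Proof.* Let $\|g\|_1$ denote the average of $|g|$ over $\Gamma$.

**Step 1: fitting requires a small predictor on the boundary.** Let $g=\theta_j\cdot e$. By (5), its supremum and Lipschitz constant are at most some $R_1$ with $R\le R_1\lesssim R$.

From a point $x\in\Gamma$, follow the normal geodesic into the side whose label is opposite to the sign of $g(x)$. We have $yg<\kappa/2$ up to distance $c(\kappa+|g(x)|)/R_1$. For small $c$, this segment lies in a tubular neighborhood of $\Gamma$. Integrating the density and using Jensen's inequality gives

$$\Pr\{yg<\kappa/2\}\ge c\Big(\frac{\kappa+\|g\|_1}{R_1}\Big)^{1+\chi}.$$

If $\kappa+\|g\|_1\ge\bar\kappa P^{-\varepsilon_1}$, this probability exceeds $4r^{1+\chi}$, and (D3) supplies the required unfitted points. The conclusion can therefore fail at step $j$ only if

$$\bar\kappa\le2T\qquad\text{and}\qquad\|\theta_j\cdot e\|_1\le2TP^{-\varepsilon_1}.\tag{12}$$

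We may assume $\bar\kappa\le2T$. Then $M_N\lesssim P^\gamma R/T$, which gives $M_N\le P^2$.

**Step 2: a few corrections cannot cancel.** Let $k=\lceil3/\varepsilon_1\rceil$. We claim that w.h.p., for all integers $c_\mu$ with $1\le\sum_\mu|c_\mu|\le2k$,

$$\Big\|\sum_\mu c_\mu\mathcal K_\mu\Big\|_1\ge cP^{-\varepsilon_1/2},\qquad\text{where }\mathcal K_\mu(x)=\mathcal K(x_\mu\cdot x).\tag{13}$$

Fix $x_*\in\Gamma$ and its normal $n_*$ within the sphere. Put $\lambda=P^{-\varepsilon_1/4}$. A random input lies within $\lambda$ of a given subspace of dimension at most $2k+1$ with probability at most $C\lambda^{d-2k-1}$. We choose $C_0$ so that $d\ge d_0$ implies $(d-2k-1)\varepsilon_1/4>2k$. A union bound then shows that w.h.p. each training point is at distance at least $\lambda$ from the span of $x_*$, $n_*$ and any $2k-1$ other training points.

Let $g=\sum_\mu c_\mu\mathcal K_\mu$, and choose $\mu$ with $c_\mu\ne0$. There is a unit vector $\tau$, tangent to $\Gamma$ at $x_*$, that satisfies $\tau\cdot x_\mu\ge\lambda$ and is orthogonal to the other points in the sum. Since $\mathcal K'\ge c$, the derivative of $g$ at $x_*$ along $\tau$ has absolute value at least $c\lambda$.

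On the compact $(d-2)$-dimensional manifold $\Gamma$, the Gagliardo–Nirenberg inequality gives $\|\nabla g\|_\infty^2\le C\|g\|_1\|g\|_{C^d}$. Since $\|g\|_{C^d}\le C$, this proves (13).

**Step 3: recent corrections are unlikely to cancel the older ones.** Number the corrections in the order in which they are drawn. Let $\tilde v_m$ be the sum of the first $m$ corresponding terms in (2), and put $g_m=\theta(\tilde v_m)\cdot e$. Thus $\tilde v_{M_j}=v_j$, and $\|\tilde v_m\|_*\lesssim R$ for $m\le M_N$.

If correction $m\le M_N$ is at $x_\mu$, then (R1), (R2) and (R5) give

$$\|g_m-g_{m-1}-Ty_\mu\mathcal K_\mu\|_\infty\le\Lambda^CT(R+h^{-1/2})\le TP^{-\varepsilon_1}.\tag{14}$$

Suppose the proposition first fails at step $j$, and put $m=M_j$. All points are unfitted initially, so $m\ge1$. If $m\le k$, then $g_0=0$ and (12)–(14) give a contradiction. Otherwise, the multiset $\mathcal M$ of corrections $m-k+1,\dots,m$ satisfies

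$$\Big\|g_{m-k}+T\sum_{\mu\in\mathcal M}y_\mu\mathcal K_\mu\Big\|_1\le(k+2)TP^{-\varepsilon_1}.\tag{15}$$

Each of these corrections was drawn at a step with at least $P^{\varepsilon_1}$ unfitted points.

Now fix $m$, and condition on the data and on the history through correction $m-k$. By (13), at most one multiset of size $k$ satisfies (15). Given the preceding draws, a draw conditioned to be a correction is uniform on the unfitted set. So the probability that the next $k$ corrections form this multiset, each drawn from at least $P^{\varepsilon_1}$ unfitted points, is at most

$$(kP^{-\varepsilon_1})^k\le k^kP^{-3}.$$

A union bound over $m\le P^2$ completes the proof. ∎

*Proof of Theorem 1(b) and (c).* **Small learning rate.** Suppose $\eta\le RP^{-\varepsilon_1}$. By Proposition 4, training has not stopped at step $N$, so $[S]_{0,N}>R$. The last two terms of (6) can be absorbed, which leaves

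$$TM_N\gtrsim R^2/\bar\kappa.\tag{16}$$

Since $T\le RP^{-\varepsilon_1}$ and $\bar\kappa\le2R$, this implies $M_N\gtrsim P^{\varepsilon_1}$.

By (D2) and Proposition 4, at least half of the unfitted points have $\operatorname{dist}\ge cr$ at each step. Two applications of (M) show that at least $M_N/8-C\log P$ corrections have this property. Therefore

$$\Phi_N\gtrsim rTM_N\gtrsim RP^{-2\varepsilon_1}\ge\tfrac12\min(\rho,1)P^{-5\varepsilon_1}.\tag{17}$$

Since $R^2\le RP^{-3\varepsilon_1}$, the last inequality in (5) proves (c) in this case.

**Large learning rate.** Suppose $\eta>RP^{-\varepsilon_1}$. Then $\eta\ge\frac12\min(\rho,1)P^{-4\varepsilon_1}$. Every draw in the first batch is a correction. By Markov's inequality, w.h.p. at least half of these draws have $\operatorname{dist}\ge2/\log P$, so $\Phi_1\ge\eta/\log P$. Since $v_1=X(0)S_1$, part (c) follows from (4) and (R4).

**Final weights.** Let $\rho\le P^{-\varepsilon}$. In both cases the signal becomes $\gtrsim\rho P^{-5\varepsilon_1}$, and it never decreases. Apply (5) at the last step, with the radius $\rho P^{\varepsilon_1}$ of Section 3.3. The square of that radius is at most $\rho P^{-18\varepsilon_1}$. Hence $\Delta_l\gtrsim\rho P^{-5\varepsilon_1}$ for every $l$.

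**Training time.** Suppose in addition that $B\le P^{\gamma-\varepsilon}$. Then $R=\bar\kappa P^{\gamma-3\varepsilon_1}$ in (11), and we are in the case of a small learning rate. By (5) and (16), the mean distance of the corrections to $\Gamma$ is

$$\frac{\Phi_N}{TM_N}\lesssim P^{3\varepsilon_1-\gamma}.$$

At least half of the corrections therefore occur within distance $P^{4\varepsilon_1-\gamma}$ of $\Gamma$. By (D2), at most $CP^{4\varepsilon_1/\gamma}$ training points lie there. Applying (M) to the draws of these points gives $M_N\lesssim NBP^{4\varepsilon_1/\gamma-1}$. With (16) and $\rho\le2\bar\kappa P^\gamma$, we conclude that

$$t^*\ge TBN\gtrsim\rho P^{1+\gamma-6\varepsilon_1-4\varepsilon_1/\gamma}\ge\rho P^{1+\gamma-\varepsilon/2}.\qquad∎$$

## 4 Conclusions

For the networks studied here, the mechanism proposed by Sclocchi, Geiger and Wyart is correct. In large dimension, SGD keeps the predictor from becoming much smaller than $T$ on the decision boundary. Training continues until the signal can overcome this fluctuation at distance $P^{-\gamma}$. Every layer takes part in building the signal, and laziness is lost when $TP^\gamma$ approaches one.

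Three limitations remain. First, the lower bounds require $d\ge d_0$, and we do not determine the exponents in a given small dimension. Second, we prove that the weights move above $T_c$, but not that training converges there or that the test error improves. Third, (A1) excludes ReLU, tanh and GELU.

The last restriction may affect the exponents themselves. The relation $b=1+2\gamma$ agrees with the perceptron measurements of Sclocchi, Geiger and Wyart, whereas their ReLU networks have $b\approx1.3$ with $\gamma\approx0.4$. Scaling arguments for non-smooth kernels also give dimension-dependent exponents (Paccolat et al., 2021). Determining $T_c$ for deep ReLU networks would need a replacement for Proposition 2.

## A Other related works

The boundary exponent $\chi$ comes from Tomasini et al. (2022). Kühn et al. (2026) analyze a related boundary-layer mechanism for a one-layer softmax model trained online. Brutzkus et al. (2018) extend the perceptron argument to two-layer leaky ReLU networks on linearly separable data. Boix-Adserà and Littwin (2023) give tight worst-case conditions for linearizing gradient flow on the square loss.

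Other routes out of the lazy regime are the instability caused by large steps (Lewkowycz et al., 2020; Gess and Heydecker, 2026) and injected label noise (Zhang et al., 2026). In Theorem 1 the labels are noiseless, and the learning rate at the transition can tend to zero.

Our proof borrows several ideas. The comparison between signal and energy is that of Novikoff (1962). Comparing SGD with its own earlier iterates is a device from last-iterate analysis (Shamir and Zhang, 2013). Lemma 7 is the argument of Young (1936) at its critical exponent. Lemma 8 is a discrete Besov-to-variation embedding, in the spirit of Friz and Victoir (2006). Bayer et al. (2022) use variation estimates along the depth of a network, whereas we use them along training time.

Appendix B uses Gaussian conditioning as in Bolthausen (2014), and tree moments as in Bayati et al. (2015). Its coordinatewise estimates are related to those of Huang and Yau (2020). The proof of (R5) follows the method of Arora et al. (2019).

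## B Reduction of the network to a perceptron with a moving metric

We prove Proposition 2 with losses $P^{C\nu}$, where $C$ does not depend on $\nu$. Replacing $\nu$ by $\nu/C$ gives the statement.

### B.1 Polynomial approximation

Let $K=\lceil\log P/\sqrt{\log\log P}\rceil$, and let $\sigma_K$ be the Taylor polynomial of $\sigma$ at zero of degree $K$. Choose $q'$ with $1/2<q'<1/q$. By (A1), $|\sigma|\le P^C$ on the circle of radius $(\log P)^{1/q}$. Cauchy's estimate then shows that

$$\sigma-\sigma_K\ \text{ and }\ \sigma'-\sigma_K'\ \text{ are negligible on }\ |z|\le(\log P)^{q'}.\tag{18}$$

On the other hand, $C^K=P^{o(1)}$ for every constant $C$. The need for both properties is the reason for assuming $q<2$.

Write $\|g\|_p$ for norms under the standard Gaussian measure. For a polynomial $g$ of degree at most $m$, in any number of variables,

$$\mathbb E|\nabla^jg|^2\le m^j\|g\|_2^2,\qquad\|g\|_p\le(p-1)^{m/2}\|g\|_2\quad(p\ge2).\tag{19}$$

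The first inequality follows from the Hermite expansion. The second is hypercontractivity (Janson, 1997, Chapter 5). It extends to vector-valued polynomials by Minkowski's inequality.

**Lemma 5.** *Let $\mathcal G$ be a fixed space of polynomials of degree at most $2K$, with $\dim\mathcal G\le(\log P)^C$. Let $\xi_1,\dots,\xi_h$ be independent standard Gaussian vectors. Then w.h.p., for all $g\in\mathcal G$, $i\le h$ and $j\ge0$,*

$$\tfrac12\|g\|_2^2\le\frac1h\sum_{i'}g(\xi_{i'})^2\le2\|g\|_2^2,\qquad|\nabla^jg(\xi_i)|\le P^\nu(2K)^{j/2}\|g\|_2.$$

*The bound on the failure probability is uniform in $\mathcal G$.*

*Proof.* Take an orthonormal basis of $\mathcal G$. By (19), each entry of its empirical Gram matrix has variance at most $9^{2K}/h$. The expected squared Frobenius distance of this matrix to the identity is thus $P^{o(1)}/h$, which tends to zero.

For the second claim, apply (19) and Markov's inequality with a fixed $p>(A+1)/\nu$. Then take a union bound over the basis, over $i\le h$ and over $j\le2K$. ∎

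### B.2 Coordinates adapted to each layer

Until the end of Section B.5 we consider the network with activation $\sigma_K$, except where stated. Start with $e^0(x)=\bar x$, $n_0=d+1$ and $\Xi^1=W_0^1$.

Suppose that $e^{l-1}:\mathbb S\to\mathbb R^{n_{l-1}}$ is a polynomial map of degree at most $K^{l-1}$. Suppose also that the initial preactivation is $z^l(x)=\Xi^le^{l-1}(x)$, where the rows $\xi_i$ of $\Xi^l$ are independent standard Gaussians given the previous layers. Define

$$\mathcal G_l=\operatorname{span}\{\xi\mapsto\sigma_K(\xi\cdot e^{l-1}(x)):x\in\mathbb S\}.$$

Expanding in monomials of $x$ shows that its dimension $n_l$ is at most $\bar n=(K^L+1)^d$.

By Lemma 5, w.h.p. $\mathcal G_l$ has a basis $G^l=(G^l_1,\dots,G^l_{n_l})$ that is orthonormal for the empirical measure of the $\xi_i$. We choose it measurably. It satisfies $\|b\cdot G^l\|_2\le\sqrt2|b|$ for all $b\in\mathbb R^{n_l}$. Define $e^l(x)$ by

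$$\sigma_K(\xi\cdot e^{l-1}(x))=G^l(\xi)\cdot e^l(x)\qquad\text{for all }\xi.\tag{20}$$

Let $Q^l=G^l(\Xi^l)$, with $G^l$ applied to each row. Then

$$(Q^l)^\top Q^l=hI,\qquad e^l(x)=h^{-1}(Q^l)^\top\sigma_K(z^l(x)).$$

So $e^l$ has degree at most $K^l$. For $l<L$, the matrix $\Xi^{l+1}=h^{-1/2}W_0^{l+1}Q^l$ is conditionally standard Gaussian. This continues the induction.

We also have, by induction, that $e^l$ is bounded by $C$ and $C$-Lipschitz, and that

$$\max_i\sup_x|z_i^l(x)|\le C\sqrt{\log P}.\tag{21}$$

Indeed, given the bounds on $e^{l-1}$, Gaussian tails on a net of mesh $1/P$ prove (21) w.h.p. On this range $\sigma_K'$ is bounded, by (18). The bounds on $e^l$ then follow from $\|\Xi^l\|_{\rm op}\le3\sqrt h$.

Since (20) holds for all $\xi$, it describes the network at arbitrary weights $w=w_0+v$. Define

$$\Xi^1(v)=W^1,\qquad Q^l(v)=G^l(\Xi^l(v)),\qquad\Xi^{l+1}(v)=h^{-1/2}W^{l+1}Q^l(v).\tag{22}$$

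The preactivations are $\Xi^l(v)e^{l-1}(x)$. The predictor is exactly $\theta(v)\cdot e(x)$, where

$$e=e^L,\qquad\theta(v)=h^{-1}\big(Q^L(v)^\top\omega-(Q^L)^\top\omega_0\big).$$

Write displacements as $W^1=W_0^1+V^1$, $\omega=\omega_0+V^{L+1}$, and $W^l=W_0^l+h^{-1/2}V^l$ for $2\le l\le L$. To differentiate $s\cdot\theta(v)$, define by backpropagation

$$H^L=\omega s^\top,\qquad J_i^l=DG^l(\Xi_i^l(v))^\top H_i^l,\qquad H^{l-1}=h^{-1/2}(W^l)^\top J^l.\tag{23}$$

Here the subscript $i$ denotes a row. The $V$-components of $X(v)s$ are then

$$J^1,\qquad J^lQ^{l-1}(v)^\top\quad(2\le l\le L),\qquad Q^L(v)s.\tag{24}$$

The last component shows that $\Theta(0)\succeq I$.

### B.3 A norm that controls every neuron

The supremum norm behaves well under entrywise products, but a normalized Gaussian matrix can increase it by a factor of order $\sqrt h$. We need a norm that behaves well under both operations.

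**Lemma 6.** *Let $\mathcal A\subset[-1,1]^h$ be a fixed set of at most $\exp(\log^2P)$ vectors. Let $\tilde W^2,\dots,\tilde W^L$ be independent standard Gaussian $h\times h$ matrices. Then w.h.p. there is a norm $\|\cdot\|_*$ on $\mathbb R^h$ such that*

$$\|b\|_\infty\le\|b\|_*\le|b|,\qquad\|b\odot b'\|_*\le\|b\|_*\|b'\|_*,$$

*where $\odot$ is the entrywise product. For this norm, the vectors in $\mathcal A$, the matrices $h^{-1/2}\tilde W^l$ and their transposes all have norm at most $P^\nu$.*

*Proof.* An *expression* is a vector built from elements of $\mathcal A$ by entrywise products and by applying these matrices or their transposes. Its *size* $m$ is the total number of occurrences of vectors and matrices in it.

A coordinate $b_i$ of an expression is a sum over labelings of a rooted tree by $\{1,\dots,h\}$, with the root labeled $i$. Each edge carries a Gaussian entry times $h^{-1/2}$. Each vertex carries a deterministic factor of modulus at most one. The power $b_i^{2p}$ has the same form, for a tree with $2m'\le2pm$ edges.

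Apply Wick's formula. A pairing of the edges identifies their endpoints, which produces a connected graph with at most $m'$ edges. This graph has at most $m'$ vertices besides the root. The pairing therefore contributes at most $h^{m'}h^{-m'}=1$. Counting pairings gives

$$\mathbb E\,b_i^{2p}\le(2pm)^{pm}.$$

Take $p=\lceil\log^3P\rceil$ and $m_0=\lceil A/\nu\rceil$. Multiply each expression of size $m$ by $P^{-\nu m}$. By Markov's inequality and a union bound, w.h.p. every scaled expression of size $m\le2m_0$ has supremum norm at most $P^{-\nu m/2}$. Those of size between $m_0$ and $2m_0$ then lie in the Euclidean unit ball.

Define the unit ball of $\|\cdot\|_*$ as the absolutely convex hull of the Euclidean unit ball and the scaled expressions of size at most $m_0$. It is contained in $[-1,1]^h$.

A product of two generating expressions has size at most $2m_0$, so it lies in the ball. The Euclidean ball is preserved under multiplication by vectors in $[-1,1]^h$. This proves submultiplicativity.

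In the same way, $P^{-\nu}h^{-1/2}\tilde W^l$ and its transpose map generating expressions into the ball. They also preserve the Euclidean ball, because $\|\tilde W^l\|_{\rm op}\le3\sqrt h$ w.h.p. ∎

### B.4 Proof of (R1) and (R2)

Let $\Pi_l=h^{-1}Q^l(Q^l)^\top$. Take independent copies $\hat W^l$ of $W_0^l$, and set

$$\tilde W^l=W_0^l(I-\Pi_{l-1})+\hat W^l\Pi_{l-1}.$$

Given the previous layers, $\tilde W^l$ and $\Xi^l$ are independent standard Gaussian matrices. Hence the $\tilde W^l$ are independent of each other and of $(\Xi^1,\dots,\Xi^L,\omega_0)$. Moreover,

$$h^{-1/2}W_0^l=h^{-1}\Xi^l(Q^{l-1})^\top+h^{-1/2}\tilde W^l(I-\Pi_{l-1}).\tag{25}$$

Condition on the $\Xi^l$ and on $\omega_0$. Let $\mathcal A$ consist of the following vectors, each divided by $2P^\nu$:

- the vector $\omega_0$ and the columns of all $\Xi^l$;
- the vectors $(2K)^{-j/2}\partial_{m_1}\cdots\partial_{m_j}G_m^l(\Xi^l)$, for $0\le j\le K$.

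By Lemma 5, these vectors lie in $[-1,1]^h$ w.h.p. There are at most $C\bar n^{K+2}\le\exp(\log^2P)$ of them, so Lemma 6 applies. By (25), the matrices $h^{-1/2}W_0^l$ and their transposes have norm at most $P^{C\nu}$ for the resulting norm.

Give an $h\times n_l$ matrix the sum of the norms of its columns. For an $h\times h$ displacement, put

$$\|V\|_*=\inf\Big\{\sum_k\|b_k\|_*\|b_k'\|_*:V=\sum_kb_k(b_k')^\top\Big\}.$$

Then $\|h^{-1}Vb\|_*\le\|V\|_*\|b\|_*$, and the same holds for $V^\top$. Finally set $\|v\|_*=\sum_l\|V^l\|_*$. We have $\|v\|\le\|v\|_*\le P^C\|v\|$.

Expand $G^l(\Xi^l+Z)$ in its Taylor series, using entrywise products of the columns of $Z$. The term of order $j$ comes from a $j$-linear map of norm at most $P^{C\nu}(2K)^{j/2}/j!$. Since $\exp(\sqrt{2K})=P^{o(1)}$, the maps $G^l$ and $DG^l$, and their first two derivatives, are bounded by $P^{C\nu}$ on $\|Z\|_*\le1$.

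Formulas (22)–(24) compose a bounded number of these maps with linear and bilinear maps of norm at most $P^{C\nu}$. By induction over the layers, on a ball of radius $P^{-C\nu}$ we have $\|\Xi^l(v)-\Xi^l\|_*\le1$, and the bounds in (R2) hold.

On this ball, every preactivation is within $C$ of its initial value. By (21), it lies inside the range of (18). Now replace $\sigma_K$ by $\sigma$, layer by layer, in the forward and backward passes. The weights are polynomially bounded, and $\sigma'$ and $\sigma''$ are bounded. So the changes in the output and in the gradient are negligible, which proves (R1).

### B.5 Proof of (R3) and (R4)

**The teacher direction.** By (A2), $\sigma$ is not a polynomial. Fix $j\ge\deg f^*$ with $\sigma^{(j)}(0)\ne0$. Since the last coordinate of $\bar x$ is constant, we can write $f^*(x)=\sum_{|\beta|=j}c_\beta\bar x^\beta$. Differentiating (20) at $\xi=0$ shows that

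$$u_1=\frac1{\sigma^{(j)}(0)}\sum_\beta c_\beta\,\partial^\beta G^1(0)\qquad\text{satisfies}\qquad u_1\cdot e^1=f^*.$$

In the fixed dimension $d+1$, a polynomial of degree at most $K$ satisfies $|g(0)|\le C\exp(\sqrt K)\|g\|_2$. To see this, expand $g$ about a point of the unit ball, average over that point, and use (19). Applying this bound to $\partial^\beta(b\cdot G^1)$, where $|\beta|=j\ge1$, gives

$$|b\cdot u_1|\le P^{o(1)}\|\nabla(b\cdot G^1)\|_2\le P^{o(1)}|b|\qquad\text{for all }b.\tag{26}$$

For $l\ge2$, define $u_l=\mathbb E_\xi[DG^l(\xi)u_{l-1}]$. By (19), $|u_l|\le\sqrt{2K}|u_{l-1}|$. Differentiating (20) gives

$$u_l\cdot e^l(x)=\mathbb E\big[\sigma_K'(|e^{l-1}(x)|Z)\big]\;u_{l-1}\cdot e^{l-1}(x).$$

By (A1) and dominated convergence, $\mathbb E\sigma_K'(sZ)\to\mathbb E\sigma'(sZ)$ uniformly for bounded $s$. By (A3), the multiplier is therefore at least $c$.

Hence $y(x)\,u_L\cdot e(x)\ge c\operatorname{dist}(x)$ and $c\le|u_L|\le P^{o(1)}$. Taking $u=u_L/|u_L|$ proves (R3).

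**Every layer carries the signal.** Evaluate (23) at $v=0$. Define the quadratic forms

$$\mathcal N_l(b)=h^{-1}|J^lb|^2\quad(l\le L),\qquad\mathcal N_{L+1}(b)=(s\cdot b)^2.$$

We claim that w.h.p., for all $s$, all $b$ and all $l\le L$,

$$\mathcal N_l(b)\ge\tfrac12\,\mathbb E_\xi\,\mathcal N_{l+1}(DG^l(\xi)b).\tag{27}$$

For $l=L$ we have $(J^Lb)_i=\omega_{0,i}\,s\cdot DG^L(\xi_i)b$. So (27) follows from Lemma 5, applied to the span of the polynomials $(\xi,\omega)\mapsto\omega\,\partial_mg(\xi)$ with $g\in\mathcal G_L$.

For $l<L$, choose a matrix $O$ with $\bar n^2$ orthonormal columns whose range contains the columns of $J^{l+1}$ for every $s$. It can be chosen as a function of the $\Xi$'s, of $\omega_0$ and of $\tilde W^{l+2},\dots,\tilde W^L$. Let $\zeta_i$ be the $i$-th column of $O^\top\tilde W^{l+1}$. The $\zeta_i$ are independent standard Gaussian vectors, and they are independent of the $\Xi$'s.

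The range of $(W_0^{l+1}-\tilde W^{l+1})^\top$ lies in that of $Q^l$. So, for some matrix $Y$ that does not depend on $i$,

$$(J^lb)_i=\big(h^{-1/2}(J^{l+1})^\top O\zeta_i+YG^l(\xi_i)\big)\cdot DG^l(\xi_i)b.$$

This is the value at $(\xi_i,\zeta_i)$ of a polynomial in the span of the functions $\zeta_{m'}\partial_mg(\xi)$ and $g'(\xi)\partial_mg(\xi)$, with $g,g'\in\mathcal G_l$. That span is determined by the layers before $l$, so Lemma 5 applies to it. The two terms of the polynomial are orthogonal under the Gaussian measure. The squared norm of the first is the expectation in (27), which proves the claim.

By (27) and Jensen's inequality,

$$\mathcal N_l(u_{l-1})\ge2^{-L}(s\cdot u_L)^2\qquad(2\le l\le L+1).$$

For $l=1$, sum (27) over the standard basis of $\mathbb R^{d+1}$. The form $\mathcal N_2$ is a sum of squares of linear forms, and (26) applies to each of them. This gives

$$h^{-1}\|J^1\|_F^2\ge P^{-o(1)}\mathcal N_2(u_1).$$

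Finally, (24) gives $\Delta_l(X(0)s)=h^{-1/2}\|J^l\|_{\rm op}$ for $l\le L$, and $\Delta_{L+1}(X(0)s)=|s|$. Since $|u_l|\le P^{o(1)}$ and $J^1$ has $d+1$ columns, (R4) follows.

### B.6 Proof of (R5)

By (R1), it suffices to treat the tangent kernel of the network with activation $\sigma$ at $w_0$.

Put $\Sigma_0(t)=(1+t)/2$. Let $(Z,Z')$ be centered Gaussian, with variances $\Sigma_{l-1}(1)$ and covariance $\Sigma_{l-1}(t)$. Define

$$\Sigma_l(t)=\mathbb E\,\sigma(Z)\sigma(Z'),\qquad\dot\Sigma_l(t)=\mathbb E\,\sigma'(Z)\sigma'(Z'),\qquad\mathcal K=\sum_{l=0}^L\Sigma_l\prod_{j=l+1}^L\dot\Sigma_j.$$

By the Hermite expansion, $\Sigma_l$ and $\dot\Sigma_l$ are power series in $\Sigma_{l-1}\ge0$ with nonnegative coefficients. They are smooth up to the endpoints, because all derivatives of $\sigma$ are square integrable under Gaussian measures. Every factor in $\mathcal K$ is therefore nonnegative and nondecreasing. Also $\Sigma_l'=\dot\Sigma_l\Sigma_{l-1}'$ and $\dot\Sigma_l\ge(\mathbb E\sigma'(Z))^2>0$. Hence $\mathcal K'\ge\Sigma_L'\ge c$.

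Fix $x,x'$ and put $t=x\cdot x'$. In the rest of the proof, $\approx$ denotes an error of at most $(\log P)^Ch^{-1/2}$, and each estimate fails with negligible probability.

By Gaussian integration by parts, the expectations above are locally Lipschitz functions of the covariance matrix. Bernstein's inequality, applied layer by layer, then gives

$$h^{-1}\sigma(z^l(x))\cdot\sigma(z^l(x'))\approx\Sigma_l(t).$$

Define the backward vectors

$$g^L=\sigma'(z^L)\odot\omega_0,\qquad g^l=\sigma'(z^l)\odot h^{-1/2}(W_0^{l+1})^\top g^{l+1}.$$

Bernstein's inequality gives $h^{-1}g^L(x)\cdot g^L(x')\approx\dot\Sigma_L(t)$.

For $l<L$, let $\Pi$ project onto the span of $\sigma(z^l(x))$ and $\sigma(z^l(x'))$. Write $W=W_0^{l+1}$ and $W'=W(I-\Pi)+\hat W\Pi$, where $\hat W$ is an independent copy of $W$. Then $W'$ is independent of $z^l$ and $g^{l+1}$ at both inputs.

Replacing $W$ by $W'$ changes $h^{-1/2}W^\top g^{l+1}$ by $h^{-1/2}\Pi(\hat W-W)^\top g^{l+1}$. Given all the matrices, this is a linear function of $\omega_0$ of rank at most two and norm at most $C$. Its Euclidean norm is thus at most $\log P$. Applying Bernstein's inequality to the columns of $W'$ gives

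$$h^{-1}g^l(x)\cdot g^l(x')\approx\dot\Sigma_l(t)\,h^{-1}g^{l+1}(x)\cdot g^{l+1}(x').$$

The tangent kernel is the sum, over layers, of the products of these forward and backward inner products. It is therefore $\approx\mathcal K(t)$. W.h.p. it has a polynomially bounded Lipschitz constant in $(x,x')$, so a net of polynomial size makes the estimate uniform. This completes the proof of Proposition 2. ∎

## C Two estimates on the 2-variation

**Lemma 7.** *Let $Y_j$ be linear maps from $\mathbb R^n$ to a normed space, and let $S_j\in\mathbb R^n$. For $i<i'$,*

$$\Big\|\sum_{i\le j<i'}(Y_j-Y_i)(S_{j+1}-S_j)\Big\|\le\big(1+\log(i'-i)\big)\,[Y]_{i,i'-1}[S]_{i,i'}.$$

*Proof.* For a partition $(j_k)$ of $[i,i']$, consider the sum $\sum_kY_{j_k}(S_{j_{k+1}}-S_{j_k})$. Deleting an interior point $j_k$ changes it by

$$(Y_{j_k}-Y_{j_{k-1}})(S_{j_{k+1}}-S_{j_k}).$$

If there are $m$ interior points, the Cauchy–Schwarz inequality shows that one of these changes has norm at most $[Y]_{i,i'-1}[S]_{i,i'}/m$. Start from the finest partition, delete such points one at a time, and sum over $m$. ∎

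**Lemma 8.** *Let $N\ge1$, and let $S:\mathbb Z\to\mathbb R^n$ be constant on $(-\infty,0]$ and on $[N,\infty)$. Suppose that $\ell^{-1}\sum_i|S_{i+\ell}-S_i|^2\le U^2$ for every power of two $\ell\le2N$. Then $[S]_{0,N}\le(2+\log_2N)U$.*

*Proof.* Put $S_j^\ell=\ell^{-1}\sum_{j\le i<j+\ell}S_i$ and $D_i=S_{i+\ell}-S_i$. Then

$$S_j^{2\ell}-S_j^\ell=\frac1{2\ell}\sum_{j\le i<j+\ell}D_i.$$

The increment of this sequence between $j<j'$ is $1/(2\ell)$ times a difference of two sums of at most $\ell$ terms $D_i$. One sum has its indices in $[j,j')$, and the other in $[j+\ell,j'+\ell)$. The squared increment is thus at most

$$\frac1{2\ell}\sum_{j\le i<j'}\big(|D_i|^2+|D_{i+\ell}|^2\big).$$

Summing over a partition gives $[S^{2\ell}-S^\ell]_{0,N}\le U$.

Now let $\ell$ be the least power of two with $\ell\ge N$. We have $S_{j'}^\ell-S_j^\ell=\ell^{-1}\sum_{j\le i<j'}D_i$, so the Cauchy–Schwarz inequality gives $[S^\ell]_{0,N}\le U$. Since $S=S^1$, summing over the scales proves the lemma. ∎

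## D Statistics of the training set and of the batches

The assumption on the density gives $\Pr\{\operatorname{dist}\le r\}\le Cr^{1+\chi}$. A union bound over the training points proves (D1). Chernoff's inequality, with a union bound over dyadic values $r\ge1/P$, proves (D2).

Given (D2), the expected number of draws with $\operatorname{dist}\le r$ in a batch is at most $C(Br+\log P)$, because $B\le P$ and $\chi\ge0$. Chernoff's inequality, with a union bound over batches and dyadic values of $r$, proves (D4).

For (D3), we use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\mathcal S$, true probabilities $p$ and empirical frequencies $\hat p$, it states that

$$\Pr\Big\{\sup\frac{p-\hat p}{\sqrt p}>\tau\Big\}\le4\,\mathcal S(2P)\exp(-P\tau^2/4).$$

Our sets are halfspaces in the variable $y(x)e(x)\in\mathbb R^n$, so $\mathcal S(2P)\le(2P+1)^{n+1}$. Take $\tau^2=Cn\log P/P$ and use $\tau\sqrt p\le(p+\tau^2)/2$.

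For (M), rescale so that $b=1$. By convexity, the processes

$$\exp\Big(\sum_{i\le m}(Z_i-2\bar Z_i)\Big)\qquad\text{and}\qquad\exp\Big(\sum_{i\le m}\big(\tfrac12\bar Z_i-Z_i\big)\Big)$$

are nonnegative supermartingales starting at one. Each of them ever exceeds $P$ with probability at most $1/P$, which proves (M).
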